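# A Short Proof of Full Byzantine Resilience in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Panagou proposed FRAC-MARL, a decentralized actor-critic method whose limit points are unaffected by Byzantine edge attacks. Their analysis imports results on boundedness, consensus, Markov noise and two-time-scale approximation. We give a short, self-contained proof that needs none of them. It rests on one contraction estimate that holds however quickly the policy changes. Applied once, the estimate bounds the critic and reward parameters; applied again, it gives their convergence. This proves the original critic theorem under its original hypotheses, together with its extension to a learning actor. We also show that all parameters coincide with those of the attack-free run and that the actor follows the attack-free ODE. The further assertion that the actor always reaches an asymptotically stable equilibrium is false as stated, even without attacks. We give a counterexample and a necessary and sufficient condition for that conclusion.

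## I. Introduction

Cooperative multi-agent reinforcement learning (MARL) allows agents with private rewards to improve a joint policy by exchanging estimates over a network. In the actor-critic method of Zhang et al. [2], each agent alternates temporal-difference (TD) steps with consensus steps. One adversary can take control of this process [3], and trimming-based defenses guarantee only convergence to a neighborhood [4].

Lee and Panagou [1], building on their work on Q-learning [5], removed this error for attacks confined to communication links. Their algorithm, FRAC-MARL, accepts a message only when enough identical copies arrive over paths of length at most two. Their main result has two parts: convergence of the critic and reward parameters under a fixed policy [1, Thm. 1], and convergence of the actor [1, Thm. 2].

Most of the work behind these theorems lies in cited results. The first uses boundedness and consensus lemmas from [3], which refer to the appendices of [2], followed by an ODE theorem for Markov noise. The second adds a two-time-scale argument and the Kushner–Clark lemma [6]. Other available tools include the single-agent TD theorem [7], tracking for slowly varying Markov chains [8], and a recent two-time-scale stability theorem based on rescaled ODEs [9]. Each is a substantial result in its own right.

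We instead argue directly. The obstacle is a circularity: averaging the critic's noise requires a slowly moving policy, while the policy is known to move slowly only if the critic is bounded. We remove it by proving that the critic contracts under every non-anticipating sequence of policies from the given class.

### Contributions

- We prove this contraction from a matrix identity and irreducibility (Lemma 3). It replaces the separate boundedness, critic-ODE and two-time-scale arguments.
- We deduce [1, Thm. 1] and its moving-policy version in one proof (Theorem 1). The only limit theorem used is the convergence of $L^2$-bounded martingales.
- We derive the actor's ODE and characterize when the conclusion of [1, Thm. 2] holds (Theorem 2). We do not prove that conclusion unconditionally, since Proposition 1 refutes it.

## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. We abbreviate "almost surely" to a.s.

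We use the following fact. If $\beta_t\in[0,1]$ and $\sum_t\beta_t=\infty$, then

$$u_{t+1}\le(1-\beta_t)u_t+\beta_tw_t\ \text{ for large }t\quad\Longrightarrow\quad\limsup u_t\le\limsup w_t.\tag{1}$$

Indeed, for $K>\limsup w_t$, eventually $(u_{t+1}-K)_+\le(1-\beta_t)(u_t-K)_+$.

## III. Preliminaries

The model and the numbering of the assumptions follow [1]. Agents $\mathcal V=\{1,\dots,n\}$ share a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Agent $i$ has reward $r^i(s,a)$, and $\bar r=\frac1n\sum_ir^i$.

### A. Policy Parameterization and Local Updates

The joint policy is $\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s)$, where $\theta\in\Theta=\prod_i\Theta^i$. Its state transition matrix $P_\theta$ is irreducible and aperiodic, with stationary distribution $d_\theta>0$.

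Let $\mathcal F_t$ be the history just before $a_t$ is drawn. Given $\mathcal F_t$, the pair $(a_t,s_{t+1})$ has law $\pi_{\theta_t}(a|s_t)P(s'|s_t,a)$. We put $y_t=(s_t,a_t,s_{t+1})$ and write $\mathbb E_\theta$ for expectation over $y=(s,a,s')$ with law $d_\theta(s)\pi_\theta(a|s)P(s'|s,a)$.

With feature vectors $\phi_t=\phi(s_t)$ and $f_t=f(s_t,a_t)$, agent $i$ computes

$$
\begin{aligned}
\tilde v_t^i&=v_t^i+\alpha_t^v\big(r^i(s_t,a_t)+(\gamma\phi_{t+1}-\phi_t)^\top v_t^i\big)\phi_t,\\
\tilde\lambda_t^i&=\lambda_t^i+\alpha_t^\lambda\big(r^i(s_t,a_t)-f_t^\top\lambda_t^i\big)f_t,
\end{aligned}\tag{2}
$$

and updates its actor by

$$
\begin{aligned}
\theta_{t+1}^i&=\Psi_{\Theta^i}(\theta_t^i+\alpha_t^\theta G_t^i),\\
G_t^i&=\big(f_t^\top\lambda_t^i+(\gamma\phi_{t+1}-\phi_t)^\top v_t^i\big)\nabla_{\theta^i}\log\pi^i_{\theta_t^i}(a_t^i|s_t).
\end{aligned}\tag{3}
$$

**Assumption 1.** The matrices with rows $\phi(s)^\top$ and $f(s,a)^\top$ have full column rank.

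**Assumption 2.** Every agent executes the algorithm faithfully.

**Assumption 3.** Each $\pi^i_{\theta^i}(a^i|s)$ is positive and $C^1$ in $\theta^i$.

**Assumption 4.** Rewards are bounded.

**Assumption 5.** Each deterministic, positive step sequence $\alpha\in\{\alpha^v,\alpha^\lambda,\alpha^\theta\}$ satisfies $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$. Also $\alpha^\theta_t=o(\alpha^v_t)$ and $\alpha^\theta_t=o(\alpha^\lambda_t)$.

**Assumption 6.** Each $\Theta^i$ is a compact box, and $\Psi_{\Theta^i}$ is the Euclidean projection onto it.

The attack-free targets $v_\theta,\lambda_\theta$ are defined by the equations of [1, Thm. 1], written here as expectations:

$$
\mathbb E_\theta\big[\phi(s)\big(\bar r+(\gamma\phi(s')-\phi(s))^\top v_\theta\big)\big]=0,\qquad
\mathbb E_\theta\big[f(\bar r-f^\top\lambda_\theta)\big]=0.\tag{4}
$$

Set

$$G(\theta,y)=\big(f(s,a)^\top\lambda_\theta+(\gamma\phi(s')-\phi(s))^\top v_\theta\big)\nabla_\theta\log\pi_\theta(a|s)$$

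and $h(\theta)=\mathbb E_\theta G(\theta,y)$. The attack-free actor ODE is

$$\dot\theta=\hat\Psi_\Theta[h(\theta)],\tag{5}$$

where $\hat\Psi_\Theta$ sets to zero each coordinate that points out of $\Theta$ at $\theta$. A solution is an absolutely continuous path in $\Theta$ satisfying (5) almost everywhere. We do not assume uniqueness of solutions.

### B. Byzantine Edge Attacks and FRAC-MARL

At time $t$, communication takes two rounds on an undirected graph $\mathcal G_t$. Each agent $k$ first sends $m_k=(\tilde v_t^k,\tilde\lambda_t^k,k)$ to its neighbors, and then relays to them what it received. A *transmission* is everything sent along one directed edge in one round. An *$F$-total Byzantine edge attack* arbitrarily replaces or drops at most $F$ transmissions at each time.

For each $k\ne i$, agent $i$ keeps at most one tuple labeled $k$ from each neighbor, forming a multiset $\mathcal K_t^{i,k}$. If a most frequent tuple $(\hat v^k_t,\hat\lambda^k_t,k)$ occurs at least $\tau$ times, then $k$ joins the accepted set $\mathcal M_{i,t}$. The agent sets

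$$x_{t+1}^i=\tilde x_t^i+\frac1n\sum_{k\in\mathcal M_{i,t}}(\hat x_t^k-\tilde x_t^i),\qquad x\in\{v,\lambda\}.\tag{6}$$

**Definition 1** ([1]). For $i\neq k$, let $c_t^{ik}$ count the paths of length at most two between $i$ and $k$ in $\mathcal G_t$. The undirected graph $\mathcal G_t^r$ joins the pairs with $c_t^{ik}\ge r$. We call $\mathcal G_t$ *$(r,r')$-redundant* if $\mathcal G_t^r$ is connected and all remaining pairs have $c_t^{ik}\le r'$.

Throughout, as in [1], we suppose that $r>2F$, $\tau=r-F$, every $\mathcal G_t$ is $(r,r-2F-1)$-redundant, and the attack is $F$-total.

**Problem 1.** Show directly that the limiting behavior of FRAC-MARL is the attack-free behavior described by (4) and (5).

## IV. Method

The argument has three stages. A count of messages eliminates the attacker. A few rules then identify the terms that telescope when weighted by the step sizes. Up to such terms, the TD matrix is uniformly positive definite, which gives the contraction.

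### A. Exact Filtering

The first lemma condenses the counting in [1, Lemmas 1–3]. Let $J=I-\frac1n\mathbf 1\mathbf 1^\top$.

**Lemma 1.** *Under Assumption 2, update (6) equals $x_{t+1}^i=\sum_k(W_t)_{ik}\tilde x_t^k$, where $W_t=I-L_t/n$ and $L_t$ is the Laplacian of $\mathcal G_t^r$. Moreover, $\|W_tJ\|\le\rho$ for a constant $\rho<1$.*

*In particular, given the same initial values, graphs and sampling randomness, the attacked and attack-free runs have identical $(v_t^i,\lambda_t^i,\theta_t^i)$ for all $i$ and $t$.*

*Proof.* Without an attack, $\mathcal K_t^{i,k}$ consists of $c_t^{ik}$ copies of $m_k$. A corrupted transmission into $i$ affects only the entry supplied by its sender. One into $j\neq i$ affects at most the entry supplied by $j$. Hence a false tuple occurs at most $F<\tau$ times, and $m_k$ occurs between $c_t^{ik}-F$ and $c_t^{ik}+F$ times. The latter count is at least $\tau$ if $c_t^{ik}\ge r$, and is below $\tau$ if $c_t^{ik}\le r-2F-1$. Thus $i$ accepts exactly the true messages of its neighbors in $\mathcal G_t^r$. This gives the formula and, by induction on $t$, the equality of the runs.

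For nonzero $u\perp\mathbf 1$, connectivity gives

$$0<u^\top L_tu\le\sum_{i<k}(u_i-u_k)^2=n\|u\|^2.$$

So $\|W_tJ\|<1$, and there are only finitely many graphs on $\mathcal V$. ∎

Lemma 1 already shows that the attack changes no limit point of any parameter. It remains to identify the limits.

### B. Negligible Sequences

**Definition 2.** Fix one of the step sequences $\alpha$. A scalar, vector or matrix sequence $\xi_t$ is *negligible* if, a.s.,

$$\alpha_t\xi_t=U_t-U_{t+1}+o(\alpha_t)\quad\text{for some sequence }U_t\to0.$$

We write $\xi_t\approx\xi_t'$ if the difference is negligible. For scalars or symmetric matrices, $\xi_t\gtrsim\xi'_t$ means that the difference is bounded below by a negligible sequence.

Negligible sequences form a vector space, so these relations can be added and chained. The notion is a form of the classical noise conditions compared in [10]. Part (d) below uses the standard Poisson-equation device [11].

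The matrix $I-P_\theta+\mathbf 1\mathbf 1^\top$ is invertible. Indeed, multiplying it on the left by $d_\theta^\top$ gives $\mathbf 1^\top$. A null vector $u$ therefore has $\mathbf 1^\top u=0$ and $P_\theta u=u$, so $u=0$ by irreducibility. Its inverse $Z_\theta$ and $d_\theta^\top=\mathbf 1^\top Z_\theta$ are $C^1$ in $\theta$.

**Lemma 2.** *Under Assumptions 3, 5 and 6:*

- *(a) if $\xi_t\to0$ a.s., then $\xi_t\approx0$;*
- *(b) if $\xi_t$ is bounded, then $\xi_t\approx\xi_{t+1}$;*
- *(c) if $\xi_t$ is $\mathcal F_{t+1}$-measurable and bounded by a deterministic constant, then $\xi_t\approx\mathbb E[\xi_t|\mathcal F_t]$;*
- *(d) if $g(\theta,y)$ is continuous in $\theta$ and $\theta_{t+1}-\theta_t\to0$ a.s., then $g(\theta_t,y_t)\approx\bar g(\theta_t)$, where $\bar g(\theta)=\mathbb E_\theta g(\theta,y)$.*

*Proof.* For (a), take $U_t=0$. For (b), take $U_t=\alpha_t\xi_t$ and use $\alpha_{t+1}/\alpha_t\to1$. For (c), take $U_t=\sum_{k\ge t}\alpha_k(\xi_k-\mathbb E[\xi_k|\mathcal F_k])$, the tail of an $L^2$-bounded martingale.

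For (d), we may take $g$ scalar. Let $g_\theta(s)=\mathbb E_\theta[g(\theta,y)\mid s]$ and $u_\theta=Z_\theta g_\theta$. Since $\mathbf 1^\top u_\theta=\bar g(\theta)$, we have $g_\theta+P_\theta u_\theta=\bar g(\theta)\mathbf 1+u_\theta$. By (c),

$$g(\theta_t,y_t)+u_{\theta_t}(s_{t+1})\approx\bar g(\theta_t)+u_{\theta_t}(s_t).$$

As $u_\theta$ is uniformly continuous on $\Theta$, parts (a) and (b) give $u_{\theta_t}(s_{t+1})\approx u_{\theta_{t+1}}(s_{t+1})\approx u_{\theta_t}(s_t)$. Subtracting proves (d). ∎

Only part (d) asks the policy to move slowly.

### C. Theoretical Analysis

We treat the two estimators together by letting $(x,\alpha,\chi,\eta)$ stand for either $(v,\alpha^v,\phi,\gamma)$ or $(\lambda,\alpha^\lambda,f,0)$. Then (2) reads

$$\tilde x_t^i=(I-\alpha_tA_t)x_t^i+\alpha_tb_t^i,\qquad A_t=\chi_t(\chi_t-\eta\chi_{t+1})^\top,\quad b_t^i=r^i(s_t,a_t)\chi_t.$$

In both cases, $A_t=A(y_t)$ and $b_t:=\frac1n\sum_ib_t^i=b(y_t)$ are bounded functions of $y_t$. Expanding the products verifies

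$$
\begin{aligned}
A_t+A_t^\top={}&2(1-\eta)\chi_t\chi_t^\top+\eta\,(\chi_t\chi_t^\top-\chi_{t+1}\chi_{t+1}^\top)\\
&+\eta\,(\chi_t-\chi_{t+1})(\chi_t-\chi_{t+1})^\top.
\end{aligned}\tag{7}
$$

Under the stationary law of a fixed policy, the first term has positive definite mean by Assumptions 1 and 3. The second has mean zero, and the third is positive semidefinite. Hence $\mathbb E_\theta A$ is invertible, and (4) has the unique solution $x_\theta=(\mathbb E_\theta A)^{-1}\mathbb E_\theta b$. This solution is $C^1$ in $\theta$, and so Lipschitz on the box $\Theta$.

The stationary mean of (7) is the Dirichlet-form identity of [12], [13]. Our main step is to use (7) along the trajectory, where its middle term telescopes whatever the policy does. We absorb the telescoping terms into the norm, as in the perturbed Lyapunov method [14].

**Lemma 3.** *Let Assumptions 1, 3, 5 and 6 hold, and let $\theta_t$ be any adapted sequence in $\Theta$. There is $\mu>0$ such that, a.s., all sequences $z_t,w_t$ with $z_{t+1}=(I-\alpha_tA_t)z_t+\alpha_tw_t$ satisfy*

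$$\limsup\|z_t\|\le\mu^{-1}\limsup\|w_t\|.$$

*Proof.* **Part 1 (Positivity):** Because policies are positive, the set of pairs with $P_\theta(s'|s)>0$ does not depend on $\theta$. By compactness, these entries and all $\pi_\theta(a|s)$ have a common lower bound $p\in(0,1]$.

Let $e_t(s)$ be the indicator of $\{s_t=s\}$. For each possible transition $s\to s'$, Lemma 2(b),(c) gives

$$e_t(s')\approx e_{t+1}(s')\approx P_{\theta_t}(s'|s_t)\ge p\,e_t(s).$$

By irreducibility, chaining along a path gives $e_t(s')\gtrsim p^{|\mathcal S|-1}e_t(s)$ for all $s,s'$. Averaging over $s$ yields $e_t(s')\gtrsim p^{|\mathcal S|-1}/|\mathcal S|$. By Lemma 2(c) again,

$$
\chi_t\chi_t^\top\approx\sum_{s,a}e_t(s)\pi_{\theta_t}(a|s)\chi(s,a)\chi(s,a)^\top
\gtrsim\frac{p^{|\mathcal S|}}{|\mathcal S|}\sum_{s,a}\chi(s,a)\chi(s,a)^\top.
$$

The last matrix is positive definite by Assumption 1. The middle term of (7) is negligible by Lemma 2(b). Therefore $A_t+A_t^\top\gtrsim3\mu I$ for some $\mu>0$.

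**Part 2 (Contraction):** Explicitly, there are matrices $U_t\to0$, which we may symmetrize, such that

$$\alpha_t(A_t+A_t^\top)\succeq3\mu\alpha_tI+U_t-U_{t+1}+o(\alpha_t).$$

Put $Q_t=I-U_t$, so that $Q_t\to I$. For large $t$,

$$
\begin{aligned}
(I-\alpha_tA_t)^\top Q_{t+1}(I-\alpha_tA_t)&=Q_{t+1}-\alpha_t(A_t+A_t^\top)+o(\alpha_t)\\
&\preceq Q_t-3\mu\alpha_tI+o(\alpha_t)\\
&\preceq(1-\mu\alpha_t)^2Q_t.
\end{aligned}
$$

In the norms $\|z\|_t=(z^\top Q_tz)^{1/2}$, this gives

$$\|z_{t+1}\|_{t+1}\le(1-\mu\alpha_t)\|z_t\|_t+\alpha_t\|w_t\|_{t+1}.$$

The claim follows from (1) and $Q_t\to I$. ∎

The exceptional null set does not depend on $z_t$ or $w_t$, so these sequences need not be adapted. We can now prove the main result.

**Theorem 1.** *Under Assumptions 1–6, the FRAC-MARL iterates satisfy*

$$v_t^i-v_{\theta_t}\to0,\qquad\lambda_t^i-\lambda_{\theta_t}\to0\qquad\text{a.s. for every }i\in\mathcal V.$$

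*If the policy is held at a fixed $\theta$, then under Assumptions 1–5, $v_t^i\to v_\theta$ and $\lambda_t^i\to\lambda_\theta$ a.s., where $v_\theta,\lambda_\theta$ are the unique solutions of (4).*

*Proof.* The second statement is the first for the one-point box $\Theta=\{\theta\}$. We prove the first in three parts.

**Part 1 (Consensus):** Let $X_t$ and $B_t$ have columns $x_t^i$ and $b_t^i$. By Lemma 1,

$$X_{t+1}=\big((I-\alpha_tA_t)X_t+\alpha_tB_t\big)W_t.$$

Since $W_tJ=JW_tJ$, we get

$$\|X_{t+1}J\|\le\rho(1+O(\alpha_t))\|X_tJ\|+O(\alpha_t).$$

Thus $X_tJ\to0$ by (1) with $\beta_t=(1-\rho)/2$. It suffices to study the mean $\bar x_t=X_t\mathbf 1/n$. As $W_t\mathbf 1=\mathbf 1$,

$$\bar x_{t+1}=(I-\alpha_tA_t)\bar x_t+\alpha_tb_t.\tag{8}$$

**Part 2 (Boundedness):** Lemma 3 applied to (8) bounds $\bar x_t$. Hence all $v_t^i$ and $\lambda_t^i$ are bounded, and so are the $G_t^i$ in (3). It follows that $\theta_{t+1}-\theta_t=O(\alpha_t^\theta)=o(\alpha_t)$. Since $x_\theta$ is Lipschitz, $x_{\theta_{t+1}}-x_{\theta_t}=o(\alpha_t)$.

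**Part 3 (Convergence):** The function $b(y)-A(y)x_\theta$ has $\mathbb E_\theta$-mean zero. Lemma 2(d) gives vectors $U_t\to0$ with

$$\alpha_t(b_t-A_tx_{\theta_t})=U_t-U_{t+1}+o(\alpha_t).$$

Set $z_t=\bar x_t-x_{\theta_t}+U_t$. By (8) and Part 2,

$$z_{t+1}=(I-\alpha_tA_t)(z_t-U_t)+U_t+o(\alpha_t)=(I-\alpha_tA_t)z_t+o(\alpha_t).$$

Lemma 3 gives $z_t\to0$, and therefore $\bar x_t-x_{\theta_t}\to0$. ∎

The fixed-policy statement is [1, Thm. 1]. The pathwise estimate in Part 1 is known for decentralized TD learning; see [15, Thm. 1]. It also lets the graphs depend on the learning history, whereas the proof in [1] uses their independence from it.

We turn to the actor. Let $\vartheta$ be the piecewise linear path that takes the value $\theta_t$ at time $T_t=\sum_{k<t}\alpha_k^\theta$.

The *basin* of a compact set $K\subseteq\Theta$ consists of the points from which every solution of (5) approaches $K$. The set $K$ is *locally asymptotically stable* if its basin contains a neighborhood of $K$ in $\Theta$ and, for each $\varepsilon>0$, all solutions starting close enough to $K$ stay within $\varepsilon$ of it.

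**Theorem 2.** *Under Assumptions 1–6, the following hold a.s.*

- *(i) Every sequence $\sigma_k\to\infty$ has a subsequence along which $\vartheta(\sigma_k+\cdot)$ converges locally uniformly to a solution of (5).*
- *(ii) For every locally asymptotically stable compact set $K$, we have $\operatorname{dist}(\theta_t,K)\to0$ if and only if $\{\theta_t\}$ has a limit point in the basin of $K$.*

*In particular, $\theta_t$ converges to a locally asymptotically stable equilibrium exactly when it has a limit point in the basin of one.*

*Proof.* **Part 1 (Limiting ODE):** By Theorem 1, the stacked vector $G_t=(G_t^i)_i$ equals $G(\theta_t,y_t)+o(1)$. It is bounded, so $\vartheta$ is Lipschitz. The Arzelà–Ascoli theorem supplies a Lipschitz subsequential limit $z$.

Apply Lemma 2(a),(d), with steps $\alpha^\theta$, to $G(\theta,y)$ and $\langle G(\theta,y),\theta\rangle$. This gives $\langle G_t,\theta_t-q\rangle\approx\langle h(\theta_t),\theta_t-q\rangle$ for all $q\in\Theta$ simultaneously. Projection is nonexpansive, so for each $q$ there is $U_t\to0$ with

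$$
\begin{aligned}
\|\theta_{t+1}-q\|^2-\|\theta_t-q\|^2&\le2\alpha_t^\theta\langle G_t,\theta_t-q\rangle+(\alpha_t^\theta)^2\|G_t\|^2\\
&=2\alpha_t^\theta\langle h(\theta_t),\theta_t-q\rangle+U_t-U_{t+1}+o(\alpha_t^\theta).
\end{aligned}
$$

Fix $0\le u_1<u_2$, sum over $T_t\in[\sigma_k+u_1,\sigma_k+u_2]$, and pass to the limit. By continuity of $h$,

$$\|z(u_2)-q\|^2-\|z(u_1)-q\|^2\le2\int_{u_1}^{u_2}\langle h(z),z-q\rangle\,du.\tag{9}$$

At each positive time where $z$ is differentiable, it follows that $\langle h(z)-\dot z,q-z\rangle\le0$ for all $q\in\Theta$. Vary $q$ from $z$ in one coordinate $j$. If $z_j$ is interior to its interval, then $\dot z_j=h_j(z)$. If $z_j$ is at an endpoint, it has an extremum at that time, so $\dot z_j=0$. The inequality then says that $h_j(z)$ does not point inward. In both cases (5) holds.

**Part 2 (Attraction):** Write $D=\operatorname{dist}(\cdot,K)$. Necessity follows from compactness. Conversely, suppose a limit point lies in the basin. By (i), some solution starting there is a limit of shifts of $\vartheta$. It approaches $K$, so $\liminf_{u\to\infty}D(\vartheta(u))=0$.

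Suppose that $\limsup_{u\to\infty}D(\vartheta(u))>\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ so that all solutions starting in $\{D\le\delta\}$ stay in $\{D\le\varepsilon/2\}$ and approach $K$. There are intervals $[\sigma_k,\sigma_k']$, with $\sigma_k\to\infty$, on which $D(\vartheta)$ goes from $\delta$ to $\varepsilon$ without falling below $\delta$.

Pass to a subsequence along which $\vartheta(\sigma_k+\cdot)$ converges to a solution $z$. Since $D(z(0))=\delta$, we have $D(z)\le\varepsilon/2$ throughout. This forces $\sigma_k'-\sigma_k\to\infty$. But then $D(z)\ge\delta$ at all times, although $z$ approaches $K$. This contradiction proves (ii). ∎

Theorem 2 has the classical form due to Kushner and Clark [6], and Part 2 is the usual crossing argument. See [16] for a treatment of projection onto boxes with unbounded noise. Inequality (9), borrowed from the theory of monotone evolution equations [17], lets us avoid tracking the projection terms.

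## V. A Counterexample to Unconditional Stability

Theorem 2 of [1] asserts convergence to a locally asymptotically stable equilibrium with no condition on basins. This wording also appears in [3, Thm. 2]. It traces back to the version of the Kushner–Clark lemma quoted in [2, Thm. B.5], which omits such a condition. The condition cannot be dropped.

**Proposition 1.** *There is an instance satisfying all the hypotheses above in which (5) has exactly one locally asymptotically stable equilibrium, yet, for an open set of initial policies, every sample path stays at distance at least one from it.*

*Proof.* Take the complete graph with $n=4$, $F=1$ and $r=3$. It is $(3,0)$-redundant. Use a single state, $\mathcal A^i=\{0,1\}$, $\Theta^i=[-1,1]$, and

$$\pi^i_{\theta^i}(1)=\frac{2+(\theta^i)^3}{4},\qquad r^i(a)=f(a)=\frac14\sum_ja^j,\qquad\phi=1.$$

Let $\alpha_t^v=\alpha_t^\lambda=(t+1)^{-2/3}$ and $\alpha_t^\theta=\frac1{3(t+1)}$. Assumptions 1–6 hold.

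Here $\lambda_\theta=1$. Since $\nabla_\theta\log\pi_\theta$ has mean zero,

$$h^i(\theta)=\partial_{\theta^i}\mathbb E_\theta f=\tfrac3{16}(\theta^i)^2.$$

The equilibria of (5) are therefore the points of $\{0,1\}^4$. Every positive coordinate flows to $1$, so $\mathbf 1$ is locally asymptotically stable and the other equilibria are unstable.

Start from $\lambda_0^i=1$, $v_0^i=0$ and any $\theta_0\in(-1,0)^4$. By (2), Lemma 1 and induction, $\lambda_t^i=1$ and $0\le(1-\gamma)v_t^i\le1$ for all $t$. The first factor of $G_t^i$ thus has absolute value at most one. Both actions have probability at least $1/4$, so $|G_t^i|\le3(\theta_t^i)^2$. For $\theta_t^i\in[-1,0]$,

$$\theta_t^i+\alpha_t^\theta G_t^i\le\theta_t^i+(\theta_t^i)^2\le0.$$

Hence $\theta_t\in[-1,0]^4$ for all $t$. ∎

By Lemma 1, the same paths occur without an attack. The example therefore limits what the underlying actor-critic method guarantees, and leaves the resilience of FRAC-MARL intact.

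## VI. Conclusion

We gave a direct analysis of FRAC-MARL under Byzantine edge attacks. The filter reproduces the attack-free iterates exactly, and one contraction estimate yields both boundedness and convergence of the critic and reward estimates. The actor follows the attack-free ODE, and it converges to a stable equilibrium precisely when it has a limit point in that equilibrium's basin.
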